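\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\Idx}{\mathrm{Idx}}

\title{Randomness, Determinism, and Place in the MapReduce Framework}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we show that randomization can exponentially reduce the number
of MapReduce rounds needed to compute a total Boolean function. We use the
I/O-memory-bound model and do not charge for local computation. There is a
constant $c$ such that, for every reducer size $M$ between
$2^{c\sqrt{\log N\log\log N}}$ and $\sqrt N$, some explicit function of $N$
bits has a Las Vegas algorithm that takes $O(\log\log_M N)$ rounds with high
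probability, while every deterministic algorithm takes $\Omega(\log_M N)$
rounds. For $M=N^\epsilon$ these bounds are $O(\log(1/\epsilon))$ and
$\Omega(1/\epsilon)$. The lower bound is unconditional and allows any number
of reducers. The same construction gives a nearly quadratic gap between
randomized and deterministic time on the ideal EREW PRAM, whereas the gap on
the ideal CREW PRAM is known to be at most a constant factor. We also separate
MapReduce from BSP. We give a function that MapReduce computes
deterministically in $O(\log\log N)$ rounds with constant-size reducers, and
that takes $\Omega(\log_M N)$ super-steps on $N^{2-\delta}$ BSP processors,
for fixed $\delta>0$, if no processor may ever send or receive more than $M$
messages in a super-step.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the MapReduce framework~\cite{dg}, a parallel computation is a series of
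rounds, each of which regroups the data by key. Following Karloff {\it et
al.}~\cite{ksv}, Goodrich, Sitchinava, and Zhang~\cite{gsz} set out to give
this framework a theory comparable to those of the PRAM and of Valiant's BSP
model~\cite{valiant}. They showed that MapReduce simulates both models, and
that reducers of size $M$ can sort and multi-search $N$ items in $O(\log_M N)$
rounds.

Their algorithms draw on two resources. One is randomness, which in their
algorithms brings a small chance that a reducer is overloaded and crashes. The
other is the absence of any notion of place. A key costs nothing until an item
is sent to it, so an algorithm may use structures, such as their invisible
funnels, that are too large to build. To compare MapReduce with the older
models, we need to know whether these resources are conveniences or sources of
real power. We show that each of them can give an exponential saving in
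rounds.

\subsection{I/O-Memory-Bound MapReduce Algorithms}
We use the model of~\cite{gsz}. In each round, mappers turn individual items
into key-value pairs, the pairs are grouped by key, and a reducer turns each
group into new items. No mapper or reducer may read or write more than $M$
items, where $M\ge2$. A violation of this bound is a \emph{crash}. We count
rounds and communication, that is, the number of items moved, and we do not
charge for local computation.

Our problems are \emph{total} Boolean functions. The input consists of $N$
indexed bits, one per item, all $2^N$ inputs are allowed, and the output is a
single item holding the answer. A deterministic algorithm must give the right
answer on every input without crashing. A randomized algorithm is
\emph{crash-free} if no input and no outcome of its coins makes it crash. It
is \emph{Las Vegas} if, in addition, it never gives a wrong answer. A PRAM is
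\emph{ideal} if there is no limit on its processors, its cell size, or its
local computation. Logarithms without a base are binary, and $N$ is
sufficiently large throughout.

\subsection{Randomized and Deterministic Parallel Algorithms}
Randomness clearly helps with promise problems, such as deciding whether the
input is mostly zeros or mostly ones. For total functions, the known results
point the other way. Nisan~\cite{nisan} characterized time on the ideal CREW
PRAM by decision-tree depth, and Dietzfelbinger, Kuty\l owski, and
Reischuk~\cite{dkr} proved that bounded-error randomization saves at most a
constant factor in that model. For MapReduce, Roughgarden, Vassilvitskii, and
Wang~\cite{rvw} bound deterministic and randomized rounds from below by the
logarithms of the degree and the approximate degree (see also~\cite{cmt}). For
a total function these logarithms agree within a constant factor~\cite{ns}, so
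this method cannot show a larger gap.

There is also a general nonuniform derandomization. One runs $O(N)$ copies of
a crash-free algorithm with suitably fixed coins and takes a majority vote.
Copying the input and counting the votes add $O(\log_M N)$ rounds. Czumaj,
Davies, and Parter~\cite{cdp} give a derandomization of this kind for
massively parallel computation with $M=N^\epsilon$. They also separate
randomized from deterministic algorithms within the class of component-stable
algorithms, assuming a conjecture on graph connectivity.

Less is known when reading is exclusive. Fich and Wigderson~\cite{fw} proved a
lower bound for exclusive-read, owner-write PRAMs. The work closest to ours is
that of Nisan and Bar-Yossef~\cite{nb}, who showed that following $h$ pointers
among $n$ cells takes $\Omega(h)$ time on an ideal EREW PRAM, for $h$ up to a
constant times $\sqrt{\log n}$. We use their idea that exclusive access can
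force a list to be walked one link at a time. Pointer structures have also
been used to obtain separations for total functions in query
complexity~\cite{abk,abblss}, including parallel query complexity~\cite{cgv}.
Those gaps are polynomial in the total number of queries, and polynomially
more queries cost a MapReduce algorithm only a constant factor in rounds.

\subsection{Our Contributions}
Our main result is an explicit total function $f_{N,h}$, defined for
$2\le h\le\log N$, with the following two properties.
\begin{itemize}
\item If $M\ge 2^{c\sqrt{\log N\log\log N}}$, for an absolute constant $c$,
then a Las Vegas MapReduce algorithm computes $f_{N,h}$ in $O(\log h)$ rounds
with high probability. It uses private coins, items of $O(\log N)$ bits, and
$O(N)$ communication per round (Theorem~\ref{thm:upper}).
\item For every $M\ge2$, every deterministic MapReduce algorithm for $f_{N,h}$
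takes $\Omega(\min\{h,\log_M N\})$ rounds. This holds for nonuniform
algorithms with any number of reducers and items of any length
(Theorem~\ref{thm:lower}).
\end{itemize}
With $h=\lfloor\log_M N\rfloor$ the gap is exponential, and the additive
$O(\log_M N)$ cost of the general derandomization is optimal in this range of
$M$. At the smallest permitted $M$, the bounds are $O(\log\log N)$ and
$\Omega(\sqrt{\log N/\log\log N})$. For $M=N^\epsilon$ with $\epsilon$ fixed,
both bounds are constants, and the gap lies in their dependence on $\epsilon$.

On the ideal EREW PRAM, the same construction gives Las Vegas time
$O(\sqrt{\log N\log\log N})$ and deterministic time $\Omega(\log N)$. The
latter is as large as possible for a function of $N$ bits. Thus the theorem
of~\cite{dkr} fails for exclusive reads. To our knowledge, no unbounded gap
between randomized and deterministic algorithms for a total Boolean function
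had been proved unconditionally in either model. We do not know whether the
gap on the EREW PRAM can be superpolynomial.

We also show that the absence of place is a resource. A simpler function takes
$O(\log\log N)$ deterministic MapReduce rounds with $M=O(1)$. It takes
$\Omega(\log_M N)$ super-steps for every crash-free BSP algorithm with at most
$N^{2-\delta}$ processors, for fixed $\delta>0$, even if that algorithm is
randomized (Theorem~\ref{thm:place}).

Both functions ask us to follow a doubly-linked list. In $f_{N,h}$, the links
of each record are encrypted with a \emph{color}, which is stored at a small
pseudorandom set of leaves of a tree. There are far more records than leaves,
so the records cannot all read their colors. If a color is rare, then some
vertex of the tree can narrow down the records that use it and send it to
them. If it is common, then a random sample finds it, and a table leads from
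the color to the record. One of these cases always applies, so no promise is
needed. To defeat a deterministic algorithm, we make the color so common that
the first method fails, and we erase it from the few leaves on which the
second method depends.

\paragraph{Roadmap.}
Section~\ref{sec:generic} sets up generic models for our algorithms and lower
bounds. Section~\ref{sec:list} treats plain lists and separates MapReduce from
BSP. Section~\ref{sec:main} defines $f_{N,h}$ and proves the main result.

\section{Generic Computations}
\label{sec:generic}

\subsection{A Model for Algorithms}
We describe algorithms in terms of $O(N)$ \emph{agents} and any number of
\emph{cells}. A \emph{word} has $O(\log N)$ bits. Each cell is named by a
word, and it is either empty or holds one word. Initially only the $N$ cells
holding the input bits are nonempty. In a \emph{step of width $b$}, each agent
computes locally, possibly tossing coins, and then reads or writes at most $b$
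cells. No two agents may ever access the same cell in the same step.

\begin{lemma}\label{lem:agents}
Suppose that all steps have width at most $\mu$ and each agent keeps at most
$\mu$ words. If $M$ is at least a suitable constant times $\mu$, then each
step takes $O(1)$ crash-free MapReduce rounds. The communication per round is
proportional to $N$ plus the number of words stored or accessed. On an ideal
EREW PRAM, a step of width $b$ takes $O(1+\log b)$ time.
\end{lemma}

\begin{proof}
Consider named nodes that exchange items in rounds, each node sending,
keeping, and receiving at most $M$ items. By~\cite[Theorem 2.1]{gsz},
MapReduce simulates such a computation with the same round and communication
complexities. Make each agent and each cell a node, let each input item wake
$O(1)$ agents, and implement a read by a request and a reply. On the PRAM, an
agent passes its requests down a binary tree of $b$ private helpers and
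collects the answers through the same tree.
\end{proof}

\subsection{A Model for Lower Bounds}
An \emph{$M$-network} is a possibly infinite set of nodes. It has $N$ input
nodes, each holding one input bit, and an output node. The \emph{$r$-history}
of a node consists of its input bit, if any, and the messages it received in
each of the first $r$ rounds, with the names of their senders. In round $r+1$,
a node sends one message to each of at most $M$ nodes. The destinations and
the messages, which may have any length, are an arbitrary function of the
node's name and $r$-history. We require that, on every input, each node
receives at most $M$ messages in each round. After $R$ rounds, the answer is a
function of the $R$-history of the output node.

\begin{lemma}\label{lem:sim}
Deterministic algorithms yield networks as follows.
\begin{enumerate}
\item An $R$-round MapReduce algorithm yields an $M$-network with $2R$ rounds.
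\item Consider a BSP algorithm with $P$ processors, each of which starts with
at most $M$ input bits and sends and receives at most $M$ messages per
super-step. If it takes $R$ super-steps, it yields an $M$-network with $R+2$
rounds and $P+N+1$ nodes.
\item An $R$-step EREW PRAM algorithm yields a $2$-network with $3R$ rounds
and one node for each processor and each cell.
\end{enumerate}
\end{lemma}

\begin{proof}
For MapReduce, the input nodes are the first mappers. For each round and key,
we add a node for the reducer and $M$ nodes for the mappers of its output
items. The final output item goes to the output node. For BSP, one round
distributes the input and one delivers the answer. A PRAM step consists of a
read request, a reply, and a write.
\end{proof}

\subsection{Footprints}
Fix an $M$-network with $R$ rounds, and put $\Lambda=2M+1$. We identify an
input with the set of positions at which it is $1$, so $\emptyset$ is the
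all-zero input. Let $F_r(S)$ be the set of nodes whose $r$-histories on $S$
and on $\emptyset$ differ. These sets increase with $r$. We call $F(S)=F_R(S)$
the \emph{footprint} of $S$.

The next lemma adapts three known PRAM arguments. They are the broadcasting
bound of~\cite{bkk}, the sensitivity bound of Cook, Dwork, and
Reischuk~\cite{cdr} (see~\cite{dkr} for several writers), and Nisan's bound on
certificates~\cite{nisan}.

\begin{lemma}\label{lem:local}
\begin{enumerate}
\item[(a)] Flipping $b$ bits of any input changes the $R$-histories of at most
$b\Lambda^R$ nodes.
\item[(b)] Fix a node, an input, and a family of pairwise disjoint sets of
positions, called blocks. At most $\Lambda^{2R}$ of the blocks change the
node's $R$-history when flipped individually.
\item[(c)] Each node $w$ has a set $Z_w$ of at most $\Lambda^{4R}$ positions
such that $w\notin F(S)$ whenever $S\cap Z_w=\emptyset$.
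\end{enumerate}
\end{lemma}

\begin{proof}
(a) If a node's history first differs in round $r+1$, then in one of the two
runs it receives a message from a node whose $r$-history differs. Each such
sender has at most $2M$ destinations in the two runs together.

(b) Consider all inputs obtained from the given one by flipping some of the
blocks. Let $s_r$ be the maximum, over these inputs and over all nodes, of the
number of blocks whose flip changes the node's $r$-history. Then $s_0\le1$,
and it suffices to show that $s_{r+1}\le\Lambda^2s_r$.

Fix such an input $S$ and a node $w$. At most $(M+1)s_r$ blocks change the
$r$-history of $w$ or of a node that sends to $w$ in round $r+1$ on $S$. Let
$J$ be the set of the other blocks that change the $(r+1)$-history of $w$.
Flipping a block $\beta\in J$ must cause a new node $w_\beta$ to send to $w$
in round $r+1$. Any one node equals $w_\beta$ for at most $s_r$ blocks
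$\beta$.

Suppose $J$ is nonempty. Draw $\beta_0,\dots,\beta_M$ independently and
uniformly from $J$, and let $S^*$ be $S$ with the set of drawn blocks flipped.
The probability that two of the nodes $w_{\beta_i}$ coincide is at most
$\binom{M+1}2s_r/|J|$. For a fixed $i$, flip $\beta_i$ first, and then flip
the other drawn blocks in order, skipping repetitions. Each later draw is
independent of the current input and of $w_{\beta_i}$. It therefore changes
the $r$-history of $w_{\beta_i}$ with probability at most $s_r/|J|$. If no two
nodes coincide and no such change occurs for any $i$, then $M+1$ nodes send to
$w$ on $S^*$, which is forbidden. Hence $|J|\le\frac32M(M+1)s_r$, and
$s_{r+1}\le(M+1)(1+\frac32M)s_r\le\Lambda^2s_r$.

(c) Among the inclusion-minimal sets $\beta$ with $w\in F(\beta)$, take a
maximal pairwise disjoint family, and let $Z_w$ be its union. By (b) at the
input $\emptyset$, the family has at most $\Lambda^{2R}$ members. Removing any
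one position from a member $\beta$ changes the history of $w$, so
$|\beta|\le\Lambda^{2R}$ by (b) at the input $\beta$. Every $S$ with
$w\in F(S)$ contains a minimal set, and this set meets $Z_w$ by maximality.
\end{proof}

Next, we show that inputs with disjoint footprints are processed
independently.

\begin{lemma}\label{lem:super}
Suppose $F_r(S)\cap F_r(T)=\emptyset$. Then every node outside $F_r(T)$ has
the same $r$-history on $S\cup T$ as on $S$, and likewise with $S$ and $T$
exchanged. In particular, $F_r(S\cup T)=F_r(S)\cup F_r(T)$.
\end{lemma}

\begin{proof}
We use induction on $r$, the case $r=0$ being immediate. Let $w\notin F_r(T)$.
By induction, its $(r-1)$-history on $S\cup T$ is as on $S$. Consider what a
node $w'$ sends to $w$ in round $r$ on $S\cup T$, counting silence as a
message. If $w'\notin F_{r-1}(T)$, it sends what it sends on $S$. Otherwise
$w'\notin F_{r-1}(S)$, so it sends what it sends on $T$. This is the same
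message as on $\emptyset$, because $w\notin F_r(T)$. It is therefore the same
as on $S$, because $w'\notin F_{r-1}(S)$. The other case is symmetric.
\end{proof}

Both of our lower bounds rest on the following lemma. In its applications,
$S_0$ is the header of a list and $S_t$ is its $t$-th element. The lemma lets
a whole prefix of the list interact with the next element, and it shows that
this interaction advances by only one element per round.

\begin{lemma}\label{lem:chain}
Let $S_0,\dots,S_h$ be inputs, where $h\ge R+2$, and put
$U_t=S_0\cup\dots\cup S_t$. Suppose that, for every $2\le t\le h$,
\begin{enumerate}
\item[(i)] $F(S_t)$ is disjoint from $F(S_{t-1})$, and
\item[(ii)] $F(S_t)$ is disjoint from $F(U_{t-2})$ and does not contain the
output node.
\end{enumerate}
Then the network gives the same answer on $U_h$ and on $U_{h-1}$.
\end{lemma}

\begin{proof}
We show by induction on $r\le R$ that $F_r(U_{t-1})\cap F(S_t)=\emptyset$
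whenever $r+2\le t\le h$. For $r=0$, this follows from
$F_0(U_{t-1})=F_0(U_{t-2})\cup F_0(S_{t-1})$.

Now let $r<R$ and $t\ge r+3$. By the induction hypothesis for $t-1$ and
Lemma~\ref{lem:super}, the $r$-history of each node on $U_{t-1}$ equals its
$r$-history on $U_{t-2}$ or its $r$-history on $S_{t-1}$. A node $w\in F(S_t)$
lies in neither $F(U_{t-2})$ nor $F(S_{t-1})$. Thus, on $U_{t-1}$, both its
$r$-history and what each node sends to it in round $r+1$ are as on
$\emptyset$. That is, $w\notin F_{r+1}(U_{t-1})$.

Taking $r=R$ and $t=h$ gives $F(U_{h-1})\cap F(S_h)=\emptyset$. The output
node is outside $F(S_h)$, so Lemma~\ref{lem:super} completes the proof.
\end{proof}

\section{Traversing a Doubly-Linked List}
\label{sec:list}

In this section we separate MapReduce from BSP. The list algorithm given here
is also a subroutine in Section~\ref{sec:main}.

Let $h=\lceil\log N\rceil$, and let $B=2^b$ be the largest power of two with
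$(hB+1)(2b+1)\le N$. Thus $B=\Theta(N/\log^2N)$. An \emph{address} is a
$b$-bit string. The input contains a header, which is a pair of addresses
$(p_0,p_1)$. For each stage $1\le t\le h$ and each address $p$, it also
contains a record $(t,p)$. A record consists of a flag bit and two addresses,
its \emph{back link} and \emph{forward link}. Any remaining bits are ignored.
The function $g_N$ is $1$ if and only if there are $p_2,\dots,p_{h+1}$ such
that record $(t,p_t)$ equals $(1,p_{t-1},p_{t+1})$ for all $1\le t\le h$.

To compute $g_N$, we first assemble the bits into words, using binary trees of
agents. We then give each flagged record an agent and proceed in two phases.
\begin{enumerate}
\item \emph{Joining phase.} A record $(t+1,p')$ with back link $p$ marks the
cell $(t,p,p')$. Then a record $(t,p)$ with forward link $p'$ reads this cell.
If the cell is marked, the two records are \emph{joined}. Each cell has only
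one possible writer and one possible reader. The joined records form disjoint
paths with at most $h$ records each.
\item \emph{Pointer-jumping phase.} For $i=1,\dots,\lceil\log h\rceil$, each
record finds the record exactly $2^i$ places ahead on its path. If there is
none, it learns its distance to the end of the path and stops reading. Since
the paths are disjoint, no two records consult the same record at once.
\end{enumerate}
Finally, one agent checks that $(1,p_1)$ is flagged, has back link $p_0$, and
begins a path of $h$ records.

\begin{theorem}\label{thm:place}
The function $g_N$ has a deterministic MapReduce algorithm with $M=O(1)$,
$O(\log\log N)$ rounds, and $O(N)$ words of communication per round. For fixed
$0<\delta\le1$, consider a crash-free randomized BSP algorithm with at most
$N^{2-\delta}$ processors and with parameter $M$ as in Lemma~\ref{lem:sim}.
If it computes $g_N$ with error at most $1/3$, then it takes
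$\Omega(\log_MN)$ super-steps. The lower bound allows unlimited local memory
and shared coins.
\end{theorem}

\begin{proof}
The algorithm above has constant width, so the upper bound follows from
Lemma~\ref{lem:agents}.

For the lower bound, fix the coins. Lemma~\ref{lem:sim} gives a network with
at most $3N^{2-\delta}$ nodes. Suppose that it has
$R\le(\delta/10)\log_\Lambda N$ rounds, and put $D=N^{\delta/4}$. Then
$R\le h-2$ and $(2b+1)\Lambda^{2R}\le D$.

Choose $p_0,\dots,p_{h+1}$ independently and uniformly. Let $S_0$ have the
header $(p_0,p_1)$, and let $S_t$ have $(1,p_{t-1},p_{t+1})$ in record
$(t,p_t)$. Each of these inputs is zero elsewhere. Then $g_N(U_h)=1$ and
$g_N(U_{h-1})=0$.

Say that a node \emph{covers} a record if it lies in the footprint of some
input that is zero outside that record. By Lemma~\ref{lem:local}(b), a node
covers at most $D$ records. Hence at most $3N^{2-\delta}D^2$ pairs of records
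are covered by a common node. For a given $t$, condition (i) of
Lemma~\ref{lem:chain} therefore fails with probability at most
$3N^{2-\delta}D^2/B^2$.

The set $F(U_{t-2})$, together with the output node, has at most $hD+1$ nodes
and is independent of $p_t$. So condition (ii) fails with probability at most
$(hD+1)D/B$. The sum of all these probabilities is $o(1)$.

Thus, for every setting of the coins, the answers on $U_h$ and $U_{h-1}$ agree
with probability $1-o(1)$. An algorithm with error at most $1/3$ gives
different answers with probability at least $1/3$, a contradiction.
\end{proof}

\paragraph{Applications.}
The same proof shows that an EREW PRAM with at most $N^{2-\delta}$ processors
and cells needs $\Omega(\log N)$ time for $g_N$. With $O(N)$ processors and
$O(N^2)$ initially empty cells, $O(\log\log N)$ time suffices.

We can also run the MapReduce algorithm on $N$ BSP processors by assigning
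keys to processors with a shared random function. In each round $O(N)$ keys
are active, and each has $O(1)$ items. By a Chernoff bound, a suitable
$M=O(\log N)$ avoids a crash with probability at least $1-1/N$. In this
setting, accepting that risk of a crash reduces the number of super-steps from
$\Omega(\log N/\log\log N)$ to $O(\log\log N)$.

\section{Traversing an Encrypted List}
\label{sec:main}

In the preceding application, randomness only made up for a shortage of
processors. We now define a function for which no number of processors or
reducers can replace it.

Let $L$ be the largest integer for which the parameters
\[
m=L\lceil\log L\rceil,\qquad k=2^m,\qquad x=mL,\qquad X=2^x=k^L
\]
satisfy $X^{11}\le N$. Then $\log N\le12x$ and
$m=\Theta(\sqrt{\log N\log\log N})$. Note that $2^{O(m)}=X^{o(1)}$. Put
$\eta=1/(8L)$.

We use the extractors of Guruswami, Umans, and Vadhan~\cite{guv}. For all
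integers $q\ge2m$ and all $\gamma>0$, they give an explicit map
$\Ext:\{0,1\}^q\times\{0,1\}^d\to\{0,1\}^m$, with
$d=O(\log q+\log(1/\gamma))$, that has the following property. If $j$ is
uniform on a set of at least $2^{2m}$ strings and $e$ is uniform and
independent of $j$, then $\Ext(j,e)$ is within statistical distance $\gamma$
of uniform. We take $q=2x$ and $\gamma=\eta/2$, and define
\[
A_j=\{\Ext(j,e):e\in\{0,1\}^d\}\subseteq\{0,1\}^m .
\]
Thus $|A_j|=L^{O(1)}$. We need only the following list-decoding property,
which is a standard way to view extractors (see~\cite{tz}).

\begin{lemma}\label{lem:decode}
If $W\subseteq\{0,1\}^m$ and $|W|\le(1-\eta)k$, then fewer than $k^3$ pairs
$(j,\tau)\in\{0,1\}^{2x}\times\{0,1\}^m$ satisfy $A_j\oplus\tau\subseteq W$.
\end{lemma}

\begin{proof}
Otherwise some $\tau$ occurs with at least $k^2$ values of $j$. If $j$ is
uniform on these values, then $\Ext(j,e)$ always lies in $W\oplus\tau$. Its
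distance from uniform is then at least $\eta>\gamma$.
\end{proof}

\subsection{The Function}
Fix $2\le h\le\log N$. The input has $h$ stages. Each stage has $X^2$
\emph{units}, indexed by $g\in\{0,1\}^{2x}$. A \emph{color} is a string of
$8x$ bits. Each unit contains the following words.
\begin{itemize}
\item A color for each of the $X$ leaves of a complete $k$-ary tree of height
$L$. Leaves have height $0$, and the children of a vertex are indexed by
$\{0,1\}^m$.
\item A \emph{mask} $\kappa\in\{0,1\}^{2x}$.
\item An \emph{index entry} $\Idx[v]\in\{0,1\}^{2x}$ for each color $v$.
\item A \emph{record} for each $j\in\{0,1\}^{2x}$. It consists of a
\emph{shift} $\sigma=(\sigma_1,\dots,\sigma_L)\in(\{0,1\}^m)^L$ and a string
$y\in\{0,1\}^{8x}$.
\end{itemize}
An \emph{address} is a pair $p=(g,j)$, and $(t,p)$ denotes record $j$ of unit
$g$ in stage $t$. An address has $4x$ bits, so a pair of addresses has the
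same length as a color. The input also has a header, which is a pair of
addresses $(p_0,p_1)$. Every word has at most $9x$ bits. In total we use
$O(hxX^{10})$ bits, which is at most $N$, and we ignore the remaining bits.

Record $j$, with contents $(\sigma,y)$, determines a \emph{witness tree}
inside the tree of its unit. The witness tree contains the root. With each
vertex of height $i\ge1$, it contains the children indexed by
$A_j\oplus\sigma_i$. Its size is $L^{O(L)}=2^{O(m)}$. The record is
\emph{sound with color $v$} if
\[
v\ne0,\qquad\text{every leaf of its witness tree has color }v,\qquad
\text{and}\qquad\Idx[v]\oplus\kappa=j .
\]
The \emph{links} of such a record are the pair of addresses $y\oplus v$.

We define $f_{N,h}$ to be $1$ if and only if there are $p_2,\dots,p_{h+1}$
such that, for all $1\le t\le h$, record $(t,p_t)$ is sound and has links
$(p_{t-1},p_{t+1})$. This is a total function, and it is computable in
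polynomial time.

An agent can \emph{examine} a record in three steps of width $2^{O(m)}$. It
reads the record, then the mask and the leaves of the witness tree, and then
one index entry. Walking along the list therefore evaluates $f_{N,h}$
deterministically in $O(h)$ steps.

\subsection{A Las Vegas Algorithm}
Our aim is to decrypt the sound records simultaneously and then proceed as in
Section~\ref{sec:list}. There is an agent for each record and each tree
vertex. After one step that assembles the bits into words, the algorithm has
five phases. The first three run in all units in parallel. Let
$s=\lceil2\eta^{-2}\ln N\rceil$.

\begin{enumerate}
\item \emph{Sampling phase.} Each leaf writes $Ls$ copies of its color, one
for each positive height and each sample number. Each internal vertex draws
$s$ of its descendant leaves independently and uniformly, and reads the
corresponding copies. A vertex of height $i\ge1$ takes the \emph{label} $v$ if
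at least a $1-3\eta i$ fraction of its samples have color $v$. This threshold
is at least $5/8$, so a vertex has at most one label. Each leaf is labeled
with its own color.

\item \emph{Nomination phase.} Each internal vertex $u$ reads the labels of
its children. For every color $v$ that labels at most $(1-\eta)k$ of them, it
finds all pairs $(j,\tau)$ such that every child in $A_j\oplus\tau$ has label
$v$. For each such pair it writes $v$ to a cell $(u,j,\tau)$, which we call a
\emph{mailbox}. The height of this mailbox is the height of $u$.

In addition, if the root has a label $v$, it reads $\kappa$ and $\Idx[v]$. It
writes $v$ to the unit's mailbox $(\star,\Idx[v]\oplus\kappa)$, whose height
we define to be $L+1$.

\item \emph{Decryption phase.} Record $j$, with contents $(\sigma,y)$, reads
the mailbox $(\star,j)$. It also reads $(u,j,\sigma_i)$ for each vertex $u$ of
height $i\ge1$ in its witness tree. If all these mailboxes are empty, the
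record drops out. Otherwise it takes the color $v$ from a nonempty mailbox of
least height, and adopts $y\oplus v$ as its \emph{tentative links}.

\item \emph{List phase.} The remaining records perform the joining and
pointer-jumping phases of Section~\ref{sec:list}, using their tentative links.
While jumping, each record also collects the addresses of all later records on
its path.

\item \emph{Verification phase.} One agent obtains the addresses on the path
that begins at $(1,p_1)$, if there is such a path. It examines all these
records at once. It then evaluates $f_{N,h}$ from the definition by walking
along the list. It uses further steps only when the walk reaches a record that
it has not examined.
\end{enumerate}

Call the samples in a unit \emph{accurate for $v$} if, at every internal
vertex, the fraction of samples with color $v$ is within $\eta$ of the
fraction of descendant leaves with color $v$.

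\begin{lemma}\label{lem:decrypt}
If a record is sound with color $v$ and the samples in its unit are accurate
for $v$, then it adopts its true links as its tentative links.
\end{lemma}

\begin{proof}
Let $j$ be the record and $\sigma$ its shift. Let $i$ be the least height at
which its witness tree has a vertex not labeled $v$, and put $i=L+1$ if there
is no such vertex. Soundness gives $i\ge1$. Every vertex of the witness tree
below height $i$ has label $v$. Hence every mailbox of height at most $i$ that
the record reads is either empty or contains $v$. It remains to find a
nonempty one of height $i$.

If $i=L+1$, the root has label $v$. Since $\Idx[v]\oplus\kappa=j$, it writes
to $(\star,j)$.

Otherwise, let $u$ be a vertex of the witness tree that has height $i$ and is
not labeled $v$. Put $\theta=1-3\eta i+2\eta$, so that $0<\theta<1$. By
accuracy, less than a $\theta-\eta$ fraction of the leaves below $u$ have
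color $v$. Below any child labeled $v$, at least a $\theta$ fraction of the
leaves have color $v$. The fraction of children labeled $v$ is therefore at
most $(\theta-\eta)/\theta\le1-\eta$. These children include all those in
$A_j\oplus\sigma_i$, so $u$ writes $v$ to $(u,j,\sigma_i)$.
\end{proof}

\begin{theorem}\label{thm:upper}
There is a constant $c$ such that, for $2\le h\le\log N$ and
$M\ge2^{c\sqrt{\log N\log\log N}}$, the function $f_{N,h}$ has a Las Vegas
MapReduce algorithm with $O(\log N)$-bit items and $O(N)$ communication per
round. It produces the answer within $O(\log h)$ rounds with probability at
least $1-N^{-2}$, and always within $O(h)$ rounds.
\end{theorem}

\begin{proof}
The verification phase makes the answer correct for every outcome of the
coins.

Access is exclusive for every outcome as well. A copy of a color has one
possible reader, namely the ancestor of its leaf at the corresponding height.
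A label is read only by the parent. A mailbox has one possible writer and one
possible reader. The argument of Section~\ref{sec:list} applies to arbitrary
tentative links.

By Lemma~\ref{lem:decode}, a vertex writes to at most $k^4+1$ mailboxes.
Witness trees have size $2^{O(m)}$, and $x$, $h$, and $Ls$ are polynomial in
$L$. Thus Lemma~\ref{lem:agents} applies with $\mu=2^{O(m)}$.

Apart from the input and its assembly into words, there are $O(hX^4)$ agents
with $2^{O(m)}$ words each, $O(hkX^5)$ mailboxes, and at most $hX^8$ cells for
joining. Together these hold $O(N)$ words, which gives the communication
bound.

To bound the rounds, let $p_1,\dots,p_e$ be the longest initial part of the
true walk whose records are all sound and have the correct back links. Here
$0\le e\le h$. These records and their colors depend only on the input. Their
units have at most $2hX\le N$ tree vertices in all. By Hoeffding's inequality,
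the samples in each of these units are accurate for the relevant color, except
with total probability at most $2N\exp(-2\eta^2s)\le N^{-2}$. When they are
accurate, Lemma~\ref{lem:decrypt} shows that $(1,p_1),\dots,(e,p_e)$ lie on
one joined path. The verification phase examines all of them at once, and then
needs to examine at most one more record.
\end{proof}

A vertex finds its nominations by trying every pair $(j,\tau)$. The local
running time of the algorithm is therefore polynomial in $N$, although not
necessarily polynomial in $M$.

\subsection{A Lower Bound for Deterministic Algorithms}
Fix an $M$-network with $R$ rounds, where
\begin{equation}\label{eq:R}
R\le h-2\qquad\text{and}\qquad R\le\frac{x}{50\log\Lambda}.
\end{equation}
Put $D=X^{1/10}$. Then $9x\Lambda^{4R}\le D$, and every witness tree has at
most $D$ leaves. By Lemma~\ref{lem:local}, changing one word of an input
changes the histories of at most $D$ nodes, and every set $Z_w$ has at most
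$D$ positions. We use part (b) of that lemma in the following form.
\begin{itemize}
\item[$(*)$] Let $Y$ be a fixed set of nodes, and let $S$ be chosen uniformly
from a list of $n$ pairwise disjoint inputs. Then $F(S)$ meets $Y$ with
probability at most $|Y|D/n$.
\end{itemize}

We first identify the words that could affect the processing of a mask. Fix a
set $\mathcal K$ of $\lceil\sqrt X\rceil$ masks. For unit $g$ of stage $t$,
let $K(t,g,\kappa)$ be the input that has mask $\kappa$ in this unit and is
zero elsewhere. Define
\[
Z(t,g)=\bigcup_{\kappa\in\mathcal K}\ \ \bigcup_{w\in F(K(t,g,\kappa))}Z_w .
\]
This set has at most $2D^2\sqrt X$ positions. A word of the unit is
\emph{watched} if one of its bits lies in $Z(t,g)$. The watched words depend
on the network, and this is where we use determinism. They do not depend on
any of the random choices made below.

We now plant a random list. Choose addresses $p_0,\dots,p_{h+1}$, and write
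$p_t=(g_t,j_t)$. For $1\le t\le h$, choose a color $v_t$, a shift
$\sigma^{(t)}$, and a mask $\kappa_t\in\mathcal K$. All choices are uniform
and independent. Let $S_0$ have the header $(p_0,p_1)$ and be zero elsewhere.
For $t\ge1$, define four inputs. Each sets only the stated words of unit $g_t$
in stage $t$, and is zero elsewhere.
\begin{itemize}
\item $K_t$ sets the mask to $\kappa_t$.
\item $C_t$ gives every unwatched leaf the color $v_t$.
\item $I_t$ sets $\Idx[v_t]$ to $j_t\oplus\kappa_t$.
\item $Q_t$ sets record $j_t$ to $(\sigma^{(t)},y_t)$, where
$y_t=v_t\oplus(p_{t-1},p_{t+1})$.
\end{itemize}
Put $S_t=K_t\cup C_t\cup I_t\cup Q_t$ and $U_t=S_0\cup\dots\cup S_t$.

Taken alone, each of $K_t$, $C_t\cup I_t$, and $Q_t$ is independent of the
addresses $p_{t-1}$ and $p_{t+1}$. The next lemma shows that, on input $S_t$,
the network is unlikely to bring any two of these parts together.

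\begin{lemma}\label{lem:parts}
For each $1\le t\le h$, the following holds except with probability
$O(D^3/\sqrt X)$. In $S_t$, record $(t,p_t)$ is sound and has links
$(p_{t-1},p_{t+1})$, and
\[
F(S_t)=F(K_t)\cup F(C_t\cup I_t)\cup F(Q_t).
\]
\end{lemma}

\begin{proof}
We omit the index $t$, and we condition throughout on $g$, $p_{t-1}$, and
$p_{t+1}$.

The color $v$ is zero or has a watched index entry with probability
$O(D^2\sqrt X/X^8)$. Given $j$, the leaves of the witness tree are the
translates by $\sigma$ of at most $D$ fixed leaves. Each translate is uniform
among the $X$ leaves, so one of them is watched with probability at most
$2D^3/\sqrt X$. Outside these events, the record is sound and has the stated
links. Moreover, $C\cup I$ then avoids $Z(t,g)$. By Lemma~\ref{lem:local}(c),
$F(C\cup I)$ is disjoint from $F(K)$.

Next, condition on $v$, $\kappa$, and $\sigma$. The set $F(K)\cup F(C)$ is now
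fixed, and it has at most $(X+1)D$ nodes. The position $j$ of the record is
uniform among $X^2$ values. By $(*)$, $F(Q)$ meets this set with probability
$O(D^2/X)$.

Finally, consider $Y=F(C\cup I)\setminus F(C)$. The inputs $C\cup I$ and $C$
differ in at most one word, so $|Y|\le D$. This time, condition on $v$,
$\sigma$, and $j\oplus\kappa$. These determine $Y$, and they leave $j$ uniform
among $|\mathcal K|$ values. By $(*)$, $F(Q)$ meets $Y$ with probability at
most $D^2/\sqrt X$.

Outside all these events, $F(K)$, $F(C\cup I)$, and $F(Q)$ are pairwise
disjoint. Two applications of Lemma~\ref{lem:super} give the formula for
$F(S_t)$.
\end{proof}

\begin{theorem}\label{thm:lower}
For all $M\ge2$ and $2\le h\le\log N$, every $M$-network that computes
$f_{N,h}$ takes $\Omega(\min\{h,\log_MN\})$ rounds. The same bound holds for
every deterministic MapReduce algorithm with parameter $M$, regardless of its
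number of reducers, item length, and local computation.
\end{theorem}

\begin{proof}
At least one round is always needed, and $x=\Theta(\log N)$. By
Lemma~\ref{lem:sim}, it therefore suffices to show that a network
satisfying~\eqref{eq:R} errs on some input.

The conclusion of Lemma~\ref{lem:parts} holds for all $t$, except with
probability $O(hD^3/\sqrt X)$. When it holds, $f_{N,h}(U_h)=1$. Also
$f_{N,h}(U_{h-1})=0$, because every leaf in the last stage of $U_{h-1}$ has
color $0$. We now check the conditions of Lemma~\ref{lem:chain} for a given
$t\ge2$.

As $g_t$ varies and the other variables defining $S_t$ stay fixed, $S_t$ runs
through $X^2$ pairwise disjoint inputs. None of $U_{t-2}$, $K_{t-1}$, and
$C_{t-1}\cup I_{t-1}$ depends on $g_t$. Their footprints, together with the
output node, contain $O(hXD)$ nodes. Condition on every choice except $g_t$.
By $(*)$, $F(S_t)$ contains one of these nodes with probability $O(hD^2/X)$.

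It remains to treat $F(Q_{t-1})$. Replace the variable $v_{t-1}$ by
$y_{t-1}=v_{t-1}\oplus(p_{t-2},p_t)$. After this change of variables, all
choices are still uniform and independent. Now $Q_{t-1}$ is determined by
$p_{t-1}$, $\sigma^{(t-1)}$, and $y_{t-1}$, and the definition of $S_t$ is
unaffected. Conditioning again on every choice except $g_t$, we see from $(*)$
that $F(S_t)$ meets $F(Q_{t-1})$ with probability at most $D^2/X^2$.

By Lemma~\ref{lem:parts}, $F(S_{t-1})$ is the union of $F(K_{t-1})$,
$F(C_{t-1}\cup I_{t-1})$, and $F(Q_{t-1})$. Thus conditions (i) and (ii) hold
for every $t$, and $f_{N,h}(U_h)\ne f_{N,h}(U_{h-1})$, except with probability
\[
O\!\left(\frac{hD^3}{\sqrt X}+\frac{h^2D^2}{X}\right)
=O\!\left(xX^{-1/5}+x^2X^{-4/5}\right)=o(1).
\]
Fix an outcome for which all this holds. By Lemma~\ref{lem:chain}, the network
gives the same answer on $U_h$ and $U_{h-1}$, so it errs on one of them.
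\end{proof}

\paragraph{Applications.}
Taking $h=\lfloor\log_MN\rfloor$ in Theorems~\ref{thm:upper}
and~\ref{thm:lower} gives the exponential separation.

\begin{corollary}\label{cor:mr}
For every $M$ with $2^{c\sqrt{\log N\log\log N}}\le M\le\sqrt N$, there is an
explicit total Boolean function of $N$ bits whose deterministic MapReduce
round complexity is $\Theta(\log_MN)$, and which a Las Vegas MapReduce
algorithm computes in $O(\log\log_MN)$ rounds with probability at least
$1-N^{-2}$.
\end{corollary}

The Las Vegas algorithm does not rely on the absence of place. The count in
the proof of Theorem~\ref{thm:upper} includes the empty cells, so all agents
and cells can be assigned in advance to $O(N/M)$ machines with $O(M)$ words
each. Corollary~\ref{cor:mr} therefore also holds for BSP and for massively
parallel computation with linear total space.

Finally, we return to the PRAM.

\begin{corollary}\label{cor:erew}
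There is an explicit total Boolean function of $N$ bits that takes
$\Theta(\log N)$ deterministic time on the ideal EREW PRAM, and that a
randomized ideal EREW PRAM computes in $O(\sqrt{\log N\log\log N})$ expected
time. The randomized algorithm uses private coins, never errs, and never
violates exclusive access.
\end{corollary}

\begin{proof}
Take $h=\lfloor\log N\rfloor$. The lower bound follows from
Theorem~\ref{thm:lower} with $M=2$ and Lemma~\ref{lem:sim}. It is matched by
gathering the input at one processor through a binary tree.

With probability at least $1-N^{-2}$, the Las Vegas algorithm performs $O(1)$
steps of width $2^{O(m)}$ and $O(\log h)$ steps of width $O(h)$. By
Lemma~\ref{lem:agents}, these take $O(m+\log^2h)=O(m)$ time. In the remaining
case it takes $O(hm)$ time, so the expected time is $O(m)$.
\end{proof}

\end{document}
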